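# A short convergence proof for stochastic smoothing of nonconvex minEmax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Khan, Mancino-Ball and Xu analyzed a stochastic smoothing proximal gradient method for minimizing the expectation of a pointwise maximum. We give a short, self-contained proof of their stationarity bound, together with its Goldstein and almost-sure consequences. The cost of changing the smoothing parameter is bounded in one line, because the smoothing gap is subadditive. Stationarity of cluster points follows by taking a limit in one inequality between function values. No conjugate duality, partition of the inner set, variational principle or gradient-consistency theorem is needed. The algorithm is unchanged and the constants in the bound improve. We also show that the original statements fail on some connected compact inner sets, and that our results recover the stationarity bound and the almost-sure theorem on every set where they are true.

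## 1 Introduction

The subject of this note is the minimization–expectation–maximization (minEmax) problem

$$
\min_{y\in\mathbb R^n}\ \Big\{g(y):=\varphi(y)+\mathbb E_{x\sim\mathbb P}[\Phi(y;x)]\Big\},\qquad \Phi(y;x):=\max_{z\in\mathcal Z}\Psi(y,z;x). \tag{P}
$$

We work under Assumptions 1–3 of Liu et al. (2025), collected below. As in that paper, it is understood that $\Psi$ is measurable in $x$ and that $g$ is finite on $\operatorname{dom}\varphi$.

**Assumption 1.**

(i) The function $\varphi$ is proper, closed and convex. Both $\mathcal Y:=\operatorname{dom}\varphi$ and $\mathcal Z\subset\mathbb R^m$ are nonempty and compact.

(ii) For each $x$, both $\Psi$ and $\nabla_y\Psi$ are continuous in $(y,z)$.

(iii) There are $l,L>0$ such that, on $\mathcal Y\times\mathcal Z$ and for each $x$, we have $\|\nabla_y\Psi\|\le l$, the function $\Psi$ is $l$-Lipschitz in $z$, and $\nabla_y\Psi$ is $L$-Lipschitz in $y$.

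For $\mu>0$ and a Borel probability measure $\zeta$ on $\mathcal Z$, the log-mean-exp (LME) smoothing of $\Phi$ is

$$
\widetilde\Phi(y,\mu;x):=\mu\log\int_{\mathcal Z}e^{\Psi(y,z;x)/\mu}\,\zeta(dz).
$$

Liu et al. take $\zeta$ uniform, either on a finite set or on a connected compact set of positive volume. We allow any $\zeta$.

Their stochastic smoothing proximal gradient method (SSPG) takes inexact proximal gradient steps on the smoothed objective, with nonincreasing $\mu$. Their main result is a stationarity violation bound for this method (their Theorem 14). They connect it to (P) through a Goldstein estimate (Lemma 9) and an almost-sure convergence theorem (Theorem 10). We reprove all three, along with the resulting complexity bounds.

### 1.1 Applications

The dual form of Wasserstein distributionally robust optimization (WDRO) is an instance of (P). There $y=(\theta,\lambda)$ and $\Psi=\ell(\theta,z)-\lambda d(x,z)$, for a loss $\ell$ and a transport cost $d$. Adversarial training is another instance, with $z$ a perturbation of the input $x$. See Liu et al. (2025, Section 1.1) for both models.

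### 1.2 Contributions

1. **A shorter proof.** The complete argument is in Appendix B. Beyond elementary calculus and convexity, it uses the inequalities of Jensen and Minkowski and monotone convergence. The table shows what is replaced.

| Step | Liu et al. (2025) | This note |
|---|---|---|
| Changing $\mu$ | Entropy conjugate for finite sets, then equal-measure partitions and discretization | The gap divided by $\mu$ is monotone |
| Limit $\mu\downarrow0$ | L'Hôpital's rule and limits of Gibbs averages | Integration over one ball |
| Lipschitz gradient | Covariance identity along a path of tilted measures | One scalar inequality |
| One iteration | Separate descent and residual estimates, each using Young's inequality | One completed square |
| Goldstein estimate | Ekeland's principle | One minimization, as in Deng and Gao (2025) |
| Cluster points | Borel–Cantelli, gradient consistency, subdifferentiation of expectations, outer semicontinuity, Clarke regularity | A limit in inequality (4) |

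2. **No loss of strength.** We keep the stepsizes, batch sizes and output rule of their Theorem 14. In every case covered by the original proof, the smoothing term is at least halved and the noise constant falls from $112$ to $25$.

3. **A necessary correction.** The original proof uses a partition that some connected compact sets do not have, and their Theorems 10 and 14 can fail on such sets. Our stationarity bound is written with the actual smoothing gap and holds for every compact $\mathcal Z$. Appendix A gives the counterexamples and shows that each of the two original theorems follows from ours wherever it is true.

### 1.3 Definitions and Notations

Let $D$ be the diameter of $\mathcal Z$, and let $\mathbb B(z,\rho)$ denote a closed ball. For $y\in\mathcal Y$, put $f_\mu(y):=\mathbb E_x\widetilde\Phi(y,\mu;x)$ and $\nabla f_\mu(y):=\mathbb E_x\nabla_y\widetilde\Phi(y,\mu;x)$. Define

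$$
\widetilde g(y,\mu):=\varphi(y)+f_\mu(y),\qquad
\partial\widetilde g(y,\mu):=\partial\varphi(y)+\nabla f_\mu(y),\qquad
r(y,\mu):=\operatorname{dist}\big(0,\partial\widetilde g(y,\mu)\big).
$$

The *smoothing gap* is

$$
\Delta(\mu):=\sup_{y\in\mathcal Y}\,[g(y)-\widetilde g(y,\mu)],\qquad \Delta(0):=0.
$$

Since $\widetilde\Phi$ lies between $\min_z\Psi$ and $\max_z\Psi$, we have $0\le g-\widetilde g\le lD$ on $\mathcal Y$. In place of $\Delta$, Liu et al. state their results with $\omega(0):=0$ and, for $0<\mu\le1$,

$$
\omega(\mu):=\begin{cases}2\mu\log|\mathcal Z|,&\mathcal Z\text{ finite},\\[2pt] 2\mu\big[l+m\log\frac{1+2D}{\mu}\big],&\mathcal Z\text{ connected}.\end{cases}\tag{1}
$$

The function $g$ is lower semicontinuous with compact domain, because $\Phi(\cdot;x)$ is $l$-Lipschitz on $\mathcal Y$. Maxima and expectations preserve convexity, so $g+\frac L2\|\cdot\|^2$ is convex. Hence the directional derivatives $g'(y;d)$ exist, with infinite values allowed.

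Let $\partial g$ be the Clarke subdifferential, and let $\partial^\delta g(y):=\operatorname{conv}\bigcup_{u\in\mathbb B(y,\delta)}\partial g(u)$. We use only the following immediate property, for $u\in\mathcal Y$ and $c\ge0$:

$$
g(w)\ge g(u)+\langle\xi,w-u\rangle-c\|w-u\|^2\ \ \forall w\in\mathcal Y
\quad\Longrightarrow\quad
\xi\in\partial g(u)\ \text{ and }\ g'(u;\cdot)\ge\langle\xi,\cdot\rangle. \tag{2}
$$

A point $y$ is *Clarke stationary* if $0\in\partial g(y)$, and *directional stationary* if $g'(y;\cdot)\ge0$. A random point $y\in\mathcal Y$ is, in expectation,

- *$\epsilon$-scaled stationary* if $\mathbb E[r(y,\mu)^2]\le\epsilon^2$ for some $\mu\in(0,\epsilon]$;
- *$(\delta,\epsilon)$-Goldstein stationary* if $\mathbb E[\operatorname{dist}(0,\partial^\delta g(y))^2]\le\epsilon^2$.

### 1.4 Organization

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Appendix A treats the geometry of $\mathcal Z$. Appendix B contains the proofs and does not depend on Appendix A.

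## 2 Related Work

We review the closest results and identify the ideas taken from them.

### 2.1 Existing Analyses of minEmax Problems and WDRO

The algorithm, the form of the results, and the plan of telescoping a one-step estimate are due to Liu et al. (2025). Inequality (4) also appears in their proof of the Goldstein estimate, although they do not use it for cluster points. We know of no other proof of their Theorem 14.

Le (2025) proves graphical convergence of LME gradients for WDRO through concentration of Gibbs measures, with a reference measure of full support. Le also obtains quantitative estimates from weak convexity and a lower bound on the mass of balls, building on Davis and Drusvyatskiy (2022). Luo et al. (2026) use a similar mass condition in a sampled log-sum-exp method for minimax problems. These papers analyze other algorithms.

### 2.2 Smoothing Methods and the LME Smoothing Function

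For finite $\mathcal Z$, the dependence on $\mu$ is usually read from the entropy conjugate (Nesterov, 2005; Beck and Teboulle, 2012). We use instead the textbook fact that $\mu h(\mu)$ is subadditive when $h$ is nonincreasing. This treats all reference measures at once.

Our estimate on one ball is the classical Laplace lower bound; see Azizian et al. (2023) for its use in WDRO. Shrinking a convex set toward an optimizer is a device familiar from Blum and Kalai (1999).

Deng and Gao (2025, Proposition 3.1 and Theorem 3.1) convert smoothed gradients into nearby subgradients for weakly convex functions. Our proof of Lemma 3 is their argument, specialized to (P). Passing to the limit in a subgradient inequality, as we do for Theorem 4, is standard in convex analysis.

For minibatch proximal gradient estimates, see Ghadimi et al. (2016) and Xu et al. (2019). For telescoping with a varying smoothing parameter, see Böhm and Wright (2021).

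## 3 Convergence of SSPG for Problem (P)

Assumption 1 is in force throughout. We first study the smoothing function, then recall the method, and then state its rate.

### 3.1 The LME Smoothing Function

The first lemma describes the dependence on $\mu$. Let $b(\rho):=\inf_{z\in\mathcal Z}\zeta(\mathbb B(z,\rho))$. For connected $\mathcal Z$, consider the condition

$$
b(\rho)\ge\Big(\frac{\rho}{1+2D}\Big)^m\qquad\text{for all }0<\rho\le1. \tag{3}
$$

Liu et al. use a partition of $\mathcal Z$ into at most $((1+2D)/\rho)^m$ cells of equal measure and diameter at most $\rho$. Such partitions imply (3), because $\mathbb B(z,\rho)$ contains the cell of $z$.

Condition (3) also holds for the uniform measure on any convex body. Indeed, for $t=\rho/(1+2D)$, the set $z+t(\mathcal Z-z)$ lies in $\mathcal Z\cap\mathbb B(z,\rho)$ and has measure $t^m$.

**Lemma 1.**

(a) For $y\in\mathcal Y$ and $\mu\ge\nu>0$, we have $\widetilde g(y,\nu)-\widetilde g(y,\mu)\le\Delta(\mu-\nu)$.

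(b) If $\zeta$ is uniform on a finite set $\mathcal Z$, or if $\mathcal Z$ is connected and (3) holds, then $\Delta\le\omega/2$ on $[0,1]$.

(c) If $\operatorname{supp}\zeta=\mathcal Z$, then $\Delta(\mu)\to0$ as $\mu\downarrow0$.

The second lemma describes the dependence on $y$. The two proofs are in Appendices B.1 and B.2.

**Lemma 2.** Let $\mu>0$.

(a) On $\mathcal Y$, each $\nabla_y\widetilde\Phi(\cdot,\mu;x)$ is bounded by $l$ and is $(L+2l^2/\mu)$-Lipschitz. The same therefore holds for $\nabla f_\mu$.

(b) For $u,y\in\mathcal Y$ and $v\in\partial\widetilde g(y,\mu)$,

$$
g(u)\ge g(y)+\langle v,u-y\rangle-\tfrac L2\|u-y\|^2-\Delta(\mu). \tag{4}
$$

Liu et al. have $l^2$ in place of $2l^2$ in (a). The stepsize of their Theorem 14 is defined with $2l^2$, so the sharper constant is not needed.

Inequality (4) gives both links between the smoothed problem and (P). They are proved in Appendices B.3 and B.4.

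**Lemma 3.** If $\mathbb E[r(y,\mu)^2]\le\epsilon^2$ and $\eta\ge\Delta(\mu)$, then $y$ is $\big(\sqrt{2\eta/L},\ \epsilon+2\sqrt{2L\eta}\big)$-Goldstein stationary in expectation.

When $\Delta\le\omega$, the choice $\eta=\omega(\mu)$ gives Lemma 9 of Liu et al., with $\epsilon$ in place of $\sqrt2\,\epsilon$.

**Theorem 4 (Almost-sure stationarity of cluster points).** Let $y^k\in\mathcal Y$ be random points, let $\mu_k\to0$, and suppose that $\sum_k\mathbb E[r(y^k,\mu_k)^2]<\infty$. Then $r(y^k,\mu_k)\to0$ almost surely. If $\operatorname{supp}\zeta=\mathcal Z$, then almost surely every cluster point of $(y^k)$ is both Clarke stationary and directional stationary for (P).

Suitable $\mu_k$ exist whenever $y^k$ is $\epsilon_k$-scaled stationary in expectation and $\sum_k\epsilon_k^2<\infty$. This is the hypothesis of their Theorem 10.

### 3.2 The SSPG Method

Fix $y^0\in\mathcal Y$, smoothing parameters $\mu_0\ge\mu_1\ge\dots>0$, and accuracies $\widehat\epsilon_k>0$. As in Theorem 14 of Liu et al., set

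$$
C_2:=L\mu_0+2l^2,\qquad \alpha_k:=\mu_k/C_2,\qquad M_k:=\lceil4l^2\widehat\epsilon_k^{-2}\rceil .
$$

**Algorithm 1 (SSPG).** For $k=0,1,\dots$:

1. Draw $x_{k,1},\dots,x_{k,M_k}$ from $\mathbb P$, independently of each other and of the past.
2. Obtain estimates $\mathcal G_{k,j}$, possibly biased, with
$$\mathbb E\|\mathcal G_{k,j}-\nabla_y\widetilde\Phi(y^k,\mu_k;x_{k,j})\|^2\le\widehat\epsilon_k^2 .$$
3. Set $\mathcal G_k:=M_k^{-1}\sum_j\mathcal G_{k,j}$ and $y^{k+1}:=\operatorname{Prox}_{\alpha_k\varphi}(y^k-\alpha_k\mathcal G_k)$.

### 3.3 Convergence Results

One iteration satisfies the following estimate, proved in Appendix B.5.

**Lemma 5.** The error $e_k:=\mathcal G_k-\nabla f_{\mu_k}(y^k)$ satisfies $\mathbb E\|e_k\|^2\le\frac94\widehat\epsilon_k^2$. On every sample path,

$$
\mu_k\,r(y^{k+1},\mu_k)^2\le18C_2\big[\widetilde g(y^k,\mu_k)-\widetilde g(y^{k+1},\mu_k)\big]+11\mu_k\|e_k\|^2. \tag{5}
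$$

Summing (5) yields the main theorem; see Appendix B.6.

**Theorem 6 (Stationarity violation bound).** Let $K>k_1\ge0$ and $W:=\sum_{k=k_1}^{K-1}\mu_k$. Independently of the run, draw $\tau\in\{k_1,\dots,K-1\}$ with $\operatorname{Prob}(\tau=k)=\mu_k/W$. Then, for every $\mathcal Z$ and $\zeta$,

$$
\begin{aligned}
\mathbb E\big[r(y^{\tau+1},\mu_\tau)^2\big]\le{}&\frac{18C_2}{W}\,\mathbb E\big[\widetilde g(y^{k_1},\mu_{k_1})-\widetilde g(y^K,\mu_{K-1})\big]\\
&+\frac{18C_2}{W}\sum_{k=k_1}^{K-2}\Delta(\mu_k-\mu_{k+1})+\frac{25}{W}\sum_{k=k_1}^{K-1}\mu_k\widehat\epsilon_k^2 .
\end{aligned}\tag{6}
$$

Theorem 14 of Liu et al. is (6) with $\omega$ in place of $\Delta$ and $112$ in place of $25$. By Lemma 1(b), it follows for finite sets, for convex bodies, and for all sets having the partitions used in their proof. Proposition 8 settles all remaining sets.

The next statement contains their Corollary 15 and their refinement schedule. Its proof is in Appendix B.7.

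**Corollary 7.**

(a) Take $k_1=0$, $\mu_k\equiv\mu$, $\widehat\epsilon_k\equiv\epsilon/16$, and a positive integer

$$
K\ge\frac{36C_2}{\mu\epsilon^2}\Big(\widetilde g(y^0,\mu)-\min_y\widetilde g(y,\mu)\Big).
$$

Then $\mathbb E[r(y^{\tau+1},\mu)^2]\le\epsilon^2$. The same bound holds with some deterministic $k<K$ in place of $\tau$.

(b) Fix $c>0$ and run SSPG in consecutive stages $t=1,2,\dots$. Stage $t$ has $\lceil ct^3\rceil$ iterations, with $\mu_k=1/t$ and $\widehat\epsilon_k=1/(16t)$. Draw $\bar y^t$ uniformly from the iterates produced in stage $t$. Then $\sum_t\mathbb E[r(\bar y^t,1/t)^2]<\infty$, so Theorem 4 applies to $(\bar y^t)$.

**Remark (Complexity).** The objective difference in (a) is at most $g(y^0)-\min g+lD$ for every $\mu$. Thus $\mu=\epsilon$ gives an $\epsilon$-scaled stationary point in $O(\epsilon^{-3})$ iterations and $O(\epsilon^{-5})$ samples.

If $\Delta\le\omega$, use (a) with tolerance $\epsilon/2$ and with $\mu$ a small multiple of $\epsilon^2/\log(1/\epsilon)$. Lemma 3 then gives an $(\epsilon,\epsilon)$-Goldstein stationary point in $\widetilde O(\epsilon^{-4})$ iterations and $\widetilde O(\epsilon^{-6})$ samples.

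## 4 Conclusion

The rate of SSPG follows from one completed square and the subadditivity of the smoothing gap. Its Goldstein and almost-sure consequences both follow from inequality (4). The geometry of the inner set enters only through the mass of a ball around a maximizer.

## Appendix A. The Limitation of Connectedness as a Hypothesis

This appendix shows that writing $\Delta$ in Theorem 6 and requiring full support in Theorem 4 lose nothing. Call a theorem *true on $(\mathcal Z,\zeta)$* if it holds there for all data satisfying Assumption 1. Let $S:=\operatorname{supp}\zeta$.

**Proposition 8.**

(a) If Theorem 14 of Liu et al. is true on $(\mathcal Z,\zeta)$, then the gap of the problem with $S$ in place of $\mathcal Z$ is at most $\omega$. Their bound then follows from Theorem 6.

(b) If their Theorem 10 is true on $(\mathcal Z,\zeta)$, then $S=\mathcal Z$. Their theorem then follows from Theorem 4.

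*Proof.* In both test problems, $\varphi$ is the indicator of $[0,1]$.

(a) Let $\psi$ be $l$-Lipschitz on $\mathcal Z$, with LME smoothing $\widetilde\psi(\mu)$. Take $\Psi(y,z;x)=\psi(z)$, so that $r\equiv0$. Apply their bound with $k_1=0$, $K=2$, exact gradients, and $1\ge\mu_0=\mu>\mu_1=\nu$. Letting $\widehat\epsilon_k\downarrow0$ gives $\widetilde\psi(\nu)-\widetilde\psi(\mu)\le\omega(\mu-\nu)$. Now let $\nu\downarrow0$ and use Lemma 1(c) on $S$:

$$
\max_S\psi-\widetilde\psi(\mu)\le\omega(\mu). \tag{7}
$$

For general $\Psi$, apply (7) to each $\Psi(y,\cdot\,;x)$ and average over $x$. This bounds the gap on $S$ by $\omega$. Replacing $\mathcal Z$ by $S$ changes neither $\widetilde g$ nor the iterates, so Theorem 6 on $S$ gives their bound.

(b) Suppose $S\ne\mathcal Z$, and take $\Psi(y,z;x)=y\operatorname{dist}(z,S)$. Then $\widetilde g=\varphi$, so $y=1$ is $\epsilon$-scaled stationary for every $\epsilon$. But $g(y)=ay$ on $[0,1]$, where $a=\max_{\mathcal Z}\operatorname{dist}(\cdot,S)>0$. Hence $g'(1;-1)<0$, and the constant sequence $y^k=1$ contradicts their theorem. ∎

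**Example.** Both failures occur for uniform measures on connected compact planar sets of positive area. A disc with a protruding line segment has $S\ne\mathcal Z$, so their Theorem 10 fails there.

For their Theorem 14, take the cusp

$$
\mathcal Z=\{(s,t):0\le s\le1,\ 0\le t\le e^{-1/s}\},\qquad e^{-1/0}:=0.
$$

Here $S=\mathcal Z$. Let $A$ be the area of $\mathcal Z$ and let $\psi(s,t)=-s$. Since $s/\mu+1/s\ge2/\sqrt\mu$,

$$
\max_S\psi-\widetilde\psi(\mu)=-\mu\log\Big(\frac1A\int_0^1e^{-s/\mu-1/s}\,ds\Big)\ge2\sqrt\mu+\mu\log A .
$$

As $\omega(\mu)=O(\mu\log(1/\mu))$, this violates (7) for small $\mu$.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 1

Fix $y$ and $x$ and omit them from the notation. Then

$$
\Phi-\widetilde\Phi(\mu)=\mu h(\mu),\qquad\text{where }\ h(\mu):=-\log\int e^{-(\Phi-\Psi(z))/\mu}\,\zeta(dz).
$$

(a) The function $h$ is nonincreasing because $\Phi-\Psi\ge0$. The case $\mu=\nu$ is trivial. For $\mu>\nu$,

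$$
\widetilde\Phi(\nu)-\widetilde\Phi(\mu)=\mu h(\mu)-\nu h(\nu)\le(\mu-\nu)h(\mu)\le(\mu-\nu)h(\mu-\nu)=\Phi-\widetilde\Phi(\mu-\nu).
$$

Averaging over $x$ proves (a).

(b) Within distance $\rho\ge0$ of a maximizer, $\Phi-\Psi\le l\rho$. Keeping only this ball in the integral gives

$$
\Delta(\mu)\le l\rho+\mu\log\big(1/b(\rho)\big). \tag{8}
$$

Take $\rho=0$ in the finite case, and $\rho=\mu$ under (3).

(c) For $\rho>0$, cover $\mathcal Z$ by finitely many balls of radius $\rho/2$ centered in $\mathcal Z$. Each has positive mass, and every $\mathbb B(z,\rho)$ with $z\in\mathcal Z$ contains one of them. Hence $b(\rho)>0$. In (8), let $\mu\downarrow0$ and then $\rho\downarrow0$. ∎

### B.2 Proof of Lemma 2

Fix $x$ and $\mu$ and omit them from the notation. The function $q_y(z):=e^{(\Psi(y,z)-\widetilde\Phi(y))/\mu}$ is a probability density with respect to $\zeta$. Assumption 1(ii) and compactness of $\mathcal Z$ allow differentiation under the integral, so

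$$
\nabla\widetilde\Phi(y)=\int\nabla_y\Psi(y,z)\,q_y\,d\zeta .
$$

(a) This formula gives $\|\nabla\widetilde\Phi\|\le l$ on $\mathcal Y$. Thus $\Psi(\cdot,z)$ and $\widetilde\Phi$ are both $l$-Lipschitz on the convex set $\mathcal Y$, and $|\log q_u-\log q_y|\le2l\|u-y\|/\mu$.

The trapezoid rule overestimates integrals of the convex function $e^t$. Hence $|p-q|\le\frac{p+q}2|\log p-\log q|$ for $p,q>0$, and so $\int|q_u-q_y|\,d\zeta\le2l\|u-y\|/\mu$. Therefore

$$
\begin{aligned}
\|\nabla\widetilde\Phi(u)-\nabla\widetilde\Phi(y)\|
&\le\int\|\nabla_y\Psi(u,z)-\nabla_y\Psi(y,z)\|\,q_u\,d\zeta+l\int|q_u-q_y|\,d\zeta\\
&\le\big(L+2l^2/\mu\big)\|u-y\|.
\end{aligned}
$$

(b) By Jensen's inequality and the Lipschitz continuity of $\nabla_y\Psi$,

$$
\begin{aligned}
\widetilde\Phi(u)-\widetilde\Phi(y)&=\mu\log\int e^{(\Psi(u,z)-\Psi(y,z))/\mu}\,q_y\,d\zeta\\
&\ge\int\big(\Psi(u,z)-\Psi(y,z)\big)\,q_y\,d\zeta
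\ \ge\ \langle\nabla\widetilde\Phi(y),u-y\rangle-\tfrac L2\|u-y\|^2 .
\end{aligned}
$$

Average over $x$ and add the subgradient inequality for $\varphi$. Then use $g(u)\ge\widetilde g(u,\mu)$ and $\widetilde g(y,\mu)\ge g(y)-\Delta(\mu)$. ∎

### B.3 Proof of Lemma 3

Fix an outcome with $r(y,\mu)<\infty$, and choose $v\in\partial\widetilde g(y,\mu)$ of norm $r(y,\mu)$. Let $u$ minimize the lower semicontinuous function

$$
H(w):=g(w)-\langle v,w-y\rangle+L\|w-y\|^2
$$

over the compact set $\mathcal Y$. By (4),

$$
g(y)=H(y)\ge H(u)\ge g(y)+\tfrac L2\|u-y\|^2-\eta ,
$$

so $\|u-y\|\le\sqrt{2\eta/L}$.

The inequality $H(w)\ge H(u)$ is the premise of (2) with $\xi=v-2L(u-y)$ and $c=L$. Thus $\xi\in\partial g(u)$, and $\|\xi\|\le r(y,\mu)+2\sqrt{2L\eta}$. Minkowski's inequality gives the bound in expectation. ∎

### B.4 Proof of Theorem 4

By monotone convergence, $\sum_k r(y^k,\mu_k)^2$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero.

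Fix such an outcome. For all large $k$, choose $v^k\in\partial\widetilde g(y^k,\mu_k)$ with $v^k\to0$. Let $y^*\in\mathcal Y$ be a cluster point, and apply (4) to $(y^k,v^k,\mu_k)$ along a subsequence converging to $y^*$. Lemma 1(c) and lower semicontinuity of $g$ give

$$
g(u)\ge g(y^*)-\tfrac L2\|u-y^*\|^2\qquad\text{for all }u\in\mathcal Y.
$$

Both kinds of stationarity follow from (2) with $\xi=0$. ∎

### B.5 Proof of Lemma 5

Write $a_j:=\nabla_y\widetilde\Phi(y^k,\mu_k;x_{k,j})$, so that

$$
e_k=\frac1{M_k}\sum_j(\mathcal G_{k,j}-a_j)+\frac1{M_k}\sum_j\big(a_j-\nabla f_{\mu_k}(y^k)\big).
$$

The first average has $L^2$-norm at most $\widehat\epsilon_k$. Given the past, the $a_j$ are independent, have mean $\nabla f_{\mu_k}(y^k)$, and are bounded by $l$. So the second average has $L^2$-norm at most $l/\sqrt{M_k}\le\widehat\epsilon_k/2$. This proves the first claim.

For (5), abbreviate $f=f_{\mu_k}$, $y=y^k$, $y^+=y^{k+1}$ and $e=e_k$. Put

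$$
\beta:=C_2/\mu_k,\qquad d:=y^+-y,\qquad s:=\beta d+e .
$$

Since $\mu_k\le\mu_0$, Lemma 2(a) shows that $\nabla f$ is $\beta$-Lipschitz on $\mathcal Y$. Optimality in the proximal step gives $-\nabla f(y)-s\in\partial\varphi(y^+)$. Therefore

$$
f(y)-f(y^+)\ge-\langle\nabla f(y),d\rangle-\tfrac\beta2\|d\|^2,\qquad
\varphi(y)-\varphi(y^+)\ge\langle\nabla f(y)+s,d\rangle .
$$

Add these inequalities and complete the square:

$$
\widetilde g(y,\mu_k)-\widetilde g(y^+,\mu_k)\ge\langle s,d\rangle-\tfrac\beta2\|d\|^2=\frac{\|s\|^2-\|e\|^2}{2\beta}. \tag{9}
$$

The vector $\nabla f(y^+)-\nabla f(y)-s$ lies in $\partial\widetilde g(y^+,\mu_k)$. Its norm is at most $\|\beta d\|+\|s\|\le2\|s\|+\|e\|$. Hence

$$
r(y^+,\mu_k)^2\le\big(2\|s\|+\|e\|\big)^2\le9\|s\|^2+2\|e\|^2 .
$$

Bound $\|s\|^2$ by (9) and multiply by $\mu_k$ to obtain (5). ∎

### B.6 Proof of Theorem 6

Sum (5) over $k=k_1,\dots,K-1$. The bracketed terms add up to

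$$
\widetilde g(y^{k_1},\mu_{k_1})-\widetilde g(y^K,\mu_{K-1})+\sum_{k=k_1}^{K-2}\big[\widetilde g(y^{k+1},\mu_{k+1})-\widetilde g(y^{k+1},\mu_k)\big].
$$

By Lemma 1(a), the $k$th term of the last sum is at most $\Delta(\mu_k-\mu_{k+1})$. Since $\widetilde g$ is bounded below, (5) and Lemma 1(a) also show by induction that all these objective values are integrable. Take expectations, use $11\cdot\frac94\le25$, and divide by $W$. ∎

### B.7 Proof of Corollary 7

(a) The three terms in (6) are at most $\epsilon^2/2$, $0$ and $25\epsilon^2/256$. The left side of (6) is an average over $k$, so some deterministic index satisfies the same bound.

(b) Let $A_t\ge0$ be the expected value of $g-\min g$ at the start of stage $t$. Apply (6) to that stage, where $W=\lceil ct^3\rceil/t\ge ct^2$. Multiplying by $W/t^2$ and using $0\le g-\widetilde g\le lD$ gives

$$
c\,\mathbb E[r(\bar y^t,1/t)^2]\le\frac{18C_2(A_t-A_{t+1}+lD)+c+1}{t^2}.
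$$

Since $(A_t-A_{t+1})/t^2\le A_t/t^2-A_{t+1}/(t+1)^2$, the partial sums of the right side are bounded above. ∎
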